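# Does Prequential Regret Control Generalization? An Elementary Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the cost of coding training labels sequentially explain why a trained model generalizes? Yang et al. (2026) prove that, under a pointwise likelihood condition, the prequential regret bounds the description length of the trained parameter. They then derive two generalization bounds through the PAC-MDL and transductive PAC-Bayes theorems. We give simpler proofs of all three results, with no added hypotheses and no loss in the constants. The likelihood condition says that one probability distribution dominates another, so the two are equal. The description-length theorem then reduces to one identity and holds with equality. Each generalization bound reduces to comparing two products factor by factor, and holds for every sample and every split. The proofs also show that these two bounds are vacuous. An example shows that, at zero training error, the hypotheses allow nothing better.

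## 1 Introduction

A recurring question in learning theory is how many bits a trained model takes from its data, and what that number says about its test error. The prequential code [5] suggests an answer: encode the labels while learning from them, and subtract their code length under the final model. The difference is the *prequential regret*.

The main result of Yang et al. [10] comes in three parts. First, their Theorem 4.1 bounds a description length of the trained parameter by the regret. Second, their Theorem 5.3 turns this into a test-error bound for deterministic algorithms, using the PAC-MDL theorem [4]. Third, their Theorem 5.5 treats stochastic algorithms, using transductive PAC-Bayes [2]. Each of the last two proofs also uses a prior on pairs of a split and a parameter, Markov's inequality, and a union bound. We know of no other proofs of these statements.

**Contributions.**

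- We obtain the description-length theorem from a single identity, and show that both of its inequalities are equalities (Section 3). The original proof is already short, so the saving here is modest.
- We prove both generalization bounds directly from the definitions (Sections 4.1 and 4.2). This is the larger simplification. It removes the two imported theorems, the prior, the Markov step and the union bound, and it replaces confidence $1-\delta$ by certainty.
- We show that the resulting trivial estimates are attained under the hypotheses of [10], at every finite value of the regret (Section 4.3).

**Related work.** Besides [10], from which we take the statements and notation, three lines of work are relevant. First, Blier and Ollivier [3] applied prequential codes to deep networks, and Finzi et al. [6] estimated model information from such codes through symmetry of information. Qiu et al. [8] point out that subtracting the final code length does not itself give a code for the model. Second, our identity in expectation is the equality case of the variational information bound of Barber and Agakov [1]. What we add is that the hypothesis of [10] forces this case. Third, Harutyunyan et al. [7] split the information in the weights into a part about the inputs and a part about the labels given the inputs. Our example exploits that distinction and adapts the textbook memorizing classifier [9, Chapter 2]. The elementary inequalities we use are all standard.

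**Organization.** Section 2 fixes notation, Section 3 treats description length, and Section 4 treats generalization. Complete proofs are in Appendix A.

## 2 Preliminary: The Prequential Code

Logarithms are in base 2 and the label set is finite. A parameter $\theta$ gives a distribution $Q_\theta(\cdot\mid x)$ on labels, extended to sequences by $Q_\theta(y^m\mid x^m)=\prod_i Q_\theta(y_i\mid x_i)$.

Divide the $m$ training indices into nonempty consecutive blocks $B_1,\dots,B_K$. Let $\hat\theta_0$ be the initialization, $\hat\theta_t$ the result of training on the first $t$ blocks, and $\theta$ the result of training on the whole sample.

**Definition 2.1 (Prequential distribution and regret).** Set

$$Q_{\rm preq}(y^m\mid x^m)=\prod_{t=0}^{K-1}\prod_{i\in B_{t+1}}Q_{\hat\theta_t}(y_i\mid x_i).$$

With $L_{\rm preq}=-\log Q_{\rm preq}(y^m\mid x^m)$ and $\hat L=-\log Q_\theta(y^m\mid x^m)$, the *regret* is $R=L_{\rm preq}-\hat L$.

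Each block is predicted from earlier blocks only, so $Q_{\rm preq}(\cdot\mid x^m)$ is a probability distribution. If it depends on a random seed drawn independently of the data, the expectations below include that seed.

## 3 Prequential Regret Equals Description Length Plus Redundancy

**Setup.** Let $(X^m,Y^m)$ have law $P$. Write $T$ for the joint law of the sample and the trained parameter, and for its conditionals. Thus $T(\theta\mid X^m,Y^m)$ is the algorithm, $T(\theta\mid X^m)$ is its average over labels, and $T(Y^m\mid X^m,\theta)$ is the posterior of the labels.

The conditionals of $\theta$ may be mass functions, or densities with respect to a common measure. Pointwise statements ignore null events, on which conditionals are not determined. The *expected description length* of [10] is

$$I_T(\theta;Y^m\mid X^m)=\mathbb E\log\frac{T(\theta\mid X^m,Y^m)}{T(\theta\mid X^m)}.$$

This equals $H_T(\theta\mid X^m)-H_T(\theta\mid X^m,Y^m)$ whenever that difference is defined.

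The following is Theorem 4.1 of [10], with "$=$" in place of "$\ge$" in both conclusions.

**Theorem 3.1 (Regret and parameter description length).** *Assume the pointwise condition*

$$Q_\theta(Y^m\mid X^m)\ \ge\ T(Y^m\mid X^m,\theta). \tag{1}$$

*Then (1) is an equality, and the following hold.*

*(i) (Pointwise.)*

$$R=-\log T(\theta\mid X^m)+\log T(\theta\mid X^m,Y^m)+\log\frac{P(Y^m\mid X^m)}{Q_{\rm preq}(Y^m\mid X^m)}. \tag{2}$$

*(ii) (In expectation.)*

$$\mathbb E[R]=I_T(\theta;Y^m\mid X^m)+\mathbb E\,\mathrm{KL}\bigl(P(\cdot\mid X^m)\,\|\,Q_{\rm preq}(\cdot\mid X^m)\bigr), \tag{3}$$

*and both summands are nonnegative.*

**Remark 3.2.** The key step is that both sides of (1) sum to one over label sequences. What remains is one use of Bayes' rule, which the proof in [10] also makes.

Without (1), Gibbs' inequality gives $\mathbb E[\hat L]\ge H_T(Y^m\mid X^m,\theta)$. Hence (3) always holds with "$\le$", which is the bound of [1]. The reverse inequality can therefore hold only as an equality.

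**Remark 3.3.** Condition (1) is more restrictive than Remark 4.2 of [10] suggests. Suppose that training is deterministic and that $Q_\theta$ is strictly positive, as for a softmax. Equality in (1) gives every label sequence positive posterior probability. The algorithm must then map all label sequences to the same $\theta$ at the given inputs, so it ignores the labels.

## 4 From Counting to Generalization Bounds

A sample of $m+n$ examples, with $m,n\ge1$, is split into a training set $S$ of size $m$ and a test set $S'$ of size $n$. Write $\hat e(\theta,D)$ for the error rate of $\theta$ on $D$. In [10] the sample is i.i.d. and the split is uniform. Our inequalities hold for each sample and each split.

The only fact we need about the regret is $\mathbb E[R]\ge0$. This follows from (1) by Theorem 3.1. It also follows from the standing assumption $R\ge0$ in Section 2 of [10].

### 4.1 Deterministic algorithms

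For integers $0\le a\le m$ and $0\le b\le n$, define, following [4, 10],

$$\mathrm{Bucket}(m,n,a,b)=\sum_{t=b}^{a+b}\binom nt\binom m{a+b-t}\Big/\binom{m+n}{a+b}.$$

Here $a$ is the number of training errors, so the training error rate is $a/m$. Let $b_{\max}(n,a/m,\beta)$ be the largest such $b$ with $\mathrm{Bucket}(m,n,a,b)\ge\beta$. Values $b>n$ would give a zero numerator, so omitting them changes nothing when $\beta>0$.

**Theorem 4.1 (Generalization bound, deterministic algorithms).** *If $0\le\beta\le1/\binom{m+n}{m}$, then $b_{\max}(n,a/m,\beta)=n$ for every $a$. Consequently, if $\mathbb E[R]\ge0$ and $\delta\in(0,1)$, every sample, split and parameter satisfy*

$$n\,\hat e(\theta,S')\le b_{\max}\!\left(n,\ \hat e(\theta,S),\ \frac{\delta}{2\binom{m+n}{m}}\,2^{-2\mathbb E[R]/\delta}\right). \tag{4}$$

**Remark 4.2.** Theorem 5.3 of [10] asserts (4) with probability $1-\delta$, for deterministic algorithms with discrete parameters that satisfy (1). Our proof evaluates $\mathrm{Bucket}$ at $b=n$, where the sum has one nonzero term.

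### 4.2 Stochastic algorithms

For a distribution $\rho$ on parameters, put $\hat e(\rho,D)=\mathbb E_{\theta\sim\rho}\,\hat e(\theta,D)$. Let

$$\mathrm{kl}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},$$

where a term of weight zero is omitted.

**Theorem 4.3 (Generalization bound, stochastic algorithms).** *Every sample, split and distribution $\rho$ satisfy*

$$\mathrm{kl}\bigl(\hat e(\rho,S)\,\|\,\hat e(\rho,S\cup S')\bigr)\le\log\Bigl(1+\frac nm\Bigr)\le\frac1m\log\binom{m+n}{m}. \tag{5}$$

*Consequently, if $\mathbb E[R]\ge0$, $\delta\in(0,1)$ and $\xi\ge1$, then*

$$\mathrm{kl}\bigl(\hat e(\rho,S)\,\|\,\hat e(\rho,S\cup S')\bigr)\le\frac1m\left[\log\binom{m+n}{m}+\frac{2\,\mathbb E[R]}{\delta}+\log\frac{2\xi}{\delta}\right]. \tag{6}$$

**Remark 4.4.** Theorem 5.5 of [10] asserts (6) with probability $1-\delta$, for $\rho=T(\cdot\mid X^m,Y^m)$ and $\xi=\xi(m,n)$. That constant is specified there through the inequality of [2]: for a prior $\pi_0$ and any $\eta\in(0,1)$, with probability at least $1-\eta$, all $\rho$ satisfy

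$$m\,\mathrm{kl}\bigl(\hat e(\rho,S)\,\|\,\hat e(\rho,S\cup S')\bigr)\le\mathrm{KL}(\rho\|\pi_0)+\log(\xi/\eta).$$

Any constant with this property is at least 1, since taking $\rho=\pi_0$ gives $\xi\ge\eta$ for every $\eta<1$. So Theorem 4.3 contains the statement of [10]. We mention the inequality of [2] only to identify the constant.

### 4.3 Tightness

The right side of (4) is $n$, and (6) holds for every pair of error rates. Neither bound therefore excludes any test error. At zero training error, a more careful argument cannot change this.

**Proposition 4.5.** *Fix $m,n\ge1$, the blocks, a real number $r\ge0$ and $\varepsilon>0$. There are a data distribution, a finite parameter space and a deterministic algorithm satisfying (1) such that $R=r$ and $\hat e(\theta,S)=0$ almost surely, while $\hat e(\theta,S')=1$ with probability at least $1-\varepsilon$.*

**Remark 4.6.** Consider a bound that is valid at confidence $1-\delta$ under the hypotheses of [10], and that depends only on $m$, $n$, $\delta$, $\mathbb E[R]$ and the training error. Take $\varepsilon<1-\delta$. At zero training error the bound must allow $n$ test errors. It must likewise allow the value $\mathrm{kl}(0\,\|\,\frac n{m+n})=\log(1+\frac nm)$ in (5).

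## 5 Conclusion

The description-length theorem of [10] follows from normalization and Bayes' rule, and it is an identity. The two generalization bounds follow from the size of their binomial coefficient alone.

**Limitations and future work.** Our results do not bear on the correlations between regret and generalization gap measured in [10]. The algorithm in Proposition 4.5 is artificial, as it behaves differently on the full sample than on its prefixes. An informative bound needs further hypotheses, and one tying the final predictor to the intermediate ones is a natural candidate.

## A Proofs

### A.1 Proof of Theorem 3.1

Both sides of (1) sum to one over label sequences, so they are equal. Suppressing $X^m$ and applying Bayes' rule to $Q_\theta(Y^m)=T(Y^m\mid\theta)$ gives

$$2^R=\frac{Q_\theta(Y^m)}{Q_{\rm preq}(Y^m)}=\frac{T(\theta\mid Y^m)}{T(\theta)}\cdot\frac{P(Y^m)}{Q_{\rm preq}(Y^m)}.$$

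The logarithm of this identity is (2), and its expected logarithm is (3). Each summand of (3) is an average of KL divergences, and so is nonnegative. ∎

### A.2 Proof of Theorem 4.1

At $b=n$ only the term $t=n$ is nonzero, so

$$\mathrm{Bucket}(m,n,a,n)=\frac{\binom ma}{\binom{m+n}{a+n}}=\prod_{j=1}^n\frac{a+j}{m+j}\ \ge\ \prod_{j=1}^n\frac{j}{m+j}=\frac1{\binom{m+n}{m}}\ \ge\ \beta.$$

Thus $b_{\max}=n$. Since $\mathbb E[R]\ge0$, the third argument in (4) is at most $1/\binom{m+n}{m}$. So (4) reads $n\,\hat e(\theta,S')\le n$, which always holds. ∎

### A.3 Proof of Theorem 4.3

Put $p=\hat e(\rho,S)$ and $q=\hat e(\rho,S\cup S')$. The whole sample contains at least as many errors as $S$, and at least as many correct predictions. Hence $mp\le(m+n)q$ and $m(1-p)\le(m+n)(1-q)$. Each ratio occurring in $\mathrm{kl}(p\|q)$ is therefore at most $1+n/m$, and

$$m\,\mathrm{kl}(p\|q)\le\log\Bigl(1+\frac nm\Bigr)^m\le\log\prod_{j=1}^m\Bigl(1+\frac nj\Bigr)=\log\binom{m+n}{m}.$$

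This is (5). The two further terms in (6) are nonnegative. ∎

### A.4 Proof of Proposition 4.5

*Step 1: Construction.* Choose an integer $M\ge mn/\varepsilon$. Let $X$ be uniform on $[M]=\{1,\dots,M\}$. The label set is $\{0,1\}$, and $Y=1$ always.

The parameters are the subsets $A\subseteq[M]$, with $Q_A(1\mid x)=\mathbf 1[x\in A]$, together with an initialization satisfying $Q_{\hat\theta_0}(1\mid x)=2^{-r/|B_1|}$. A parameter predicts its most probable label.

On a nonempty sample of fewer than $m$ examples, the algorithm returns $[M]$. On $m$ examples, it returns the set of training inputs.

*Step 2: Verification.* The final parameter gives the training labels probability one. Hence (1) holds, $\hat L=0$, and the training error is zero. The first block costs $r$ bits and later blocks cost nothing, so $R=r$.

Every test example is misclassified unless some test input equals some training input. That event has probability at most $mn/M\le\varepsilon$. ∎
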